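# Stochastic Hamiltonian Systems: Transience of the Implicit Euler Scheme, and Convergence of its Invariant Measure without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Euler scheme for the Langevin system with constant friction and a polynomial potential $V$ which is not semiconvex, so that the implicit equation may have several roots. In every dimension $d\ge3$ we exhibit a potential for which the system is exponentially ergodic, whereas the scheme tends to infinity almost surely, for every small step-size and every adapted choice of the roots. In dimension 3 we also exhibit an open set of positive leading forms, of large degree, for which the scheme is geometrically ergodic for every small step-size and every Markov choice of the roots, but its invariant measures escape to infinity as the step-size tends to 0.

In the opposite direction, let $V$ have a positive leading form $P$ of degree at least 4. We prove the Talay–Tubaro expansion of the invariant measure to all orders, for every Markov choice of the roots, provided that the recursion $\xi_{n+1}-2\xi_n+\xi_{n-1}+\nabla P(\xi_{n+1})=0$ has no nonzero bounded solution on $\mathbf Z$. This covers potentials which are not semiconvex.

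Keywords: stochastic Hamiltonian systems, implicit Euler scheme, invariant measure, transience, spurious solutions

AMS Subject Classification: Primary 60H35, 65C30; Secondary 60J05, 37M25

## 1. Introduction

Let $V$ be a polynomial on $\mathbf R^d$, let $\gamma>0$, and set $H(x,y):=\frac12|y|^2+V(x)$. We are interested in the dissipative Hamiltonian system

$$dX_t=Y_t\,dt,\qquad dY_t=-\big(\nabla V(X_t)+\gamma Y_t\big)\,dt+dW_t,\tag{1.1}$$

where $(W_t)$ is a standard Brownian motion. Under Hypothesis 1.1 below it is exponentially ergodic, and its invariant law $\mu$ has a density proportional to $\exp(-2\gamma H)$. Talay [15] proposed to compute $\int f\,d\mu$ by averaging along one path of the implicit Euler scheme

$$\begin{cases}X_{n+1}=X_n+hY_{n+1},\\ Y_{n+1}=Y_n-h\nabla V(X_{n+1})-\gamma hY_{n+1}+\Delta_{n+1}W,\end{cases}\tag{1.2}$$

where $\Delta_{n+1}W:=W_{(n+1)h}-W_{nh}$. He proved that the invariant measure $\mu^h$ of this chain has the expansion of Talay and Tubaro [16]:

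$$\int f\,d\mu-\int f\,d\mu^h=C_1h+\dots+C_Kh^K+\mathcal O(h^{K+1}).\tag{1.3}$$

The assumptions of [15] are of two kinds. The first ones provide a Lyapunov function for the diffusion. The second ones (Hypothesis 4.1 there) are only used for the scheme: the Lyapunov function must be convex, and the implicit equation nondegenerate. Mattingly, Stuart and Higham [13] treat a split-step variant under a one-sided Lipschitz condition on the force. Kopec [12] obtains the full expansion for both schemes when $V$ is semiconvex, which in particular bounds $\nabla^2V$ from below. We know of no weaker condition under which (1.3) has been proved for (1.2). Semiconvexity is automatic for a confining polynomial in one variable, but it already fails for $x_1^4+x_2^4+7x_1^2x_2^2$.

We ask whether the second kind of assumption can be removed, once a root of the implicit equation has been chosen at each step. There are good reasons to expect so. Several roots only occur far from the origin, where $\mu$ has almost no mass. Moreover, for a first order equation with $x\cdot b(x)\le-\nu|x|^2+C$, every root of $x'=x+hb(x')$ satisfies $(1+2\nu h)|x'|^2\le|x|^2+2Ch$, so the choice is irrelevant to stability. Humphries and Stuart [10] prove this type of stability for a large class of Runge–Kutta methods.

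For Hamiltonian systems the answer is negative. We prove the following.

1. For $d\ge3$ there is a potential satisfying Hypothesis 1.1 for which the scheme tends to infinity almost surely, for every small $h$ and every adapted choice of the roots (Theorem 3.1). If the root is chosen by minimization, this already happens for $d=2$, and for a cubic force when $d=7$ (Proposition 3.1).
2. Strong confinement does not restore convergence. For $d=3$ and an open set of positive leading forms of large degree, the scheme is geometrically ergodic for every small $h$ and every Markov choice of the roots, but the $\mu^h$-measure of every compact set tends to 0 with $h$ (Theorem 4.1).
3. When the leading form is positive and of degree at least 4, (1.3) holds for every Markov choice of the roots if a deterministic recursion, which involves only the leading form, has no nonzero bounded orbit (Theorem 5.1). This covers the quartic written above, with arbitrary lower order terms.

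The counterexamples rest on aliasing. Our potential has a deep valley along a corrugated cone with $N$ ripples. Far from the origin, one implicit step essentially projects $2X_n-X_{n-1}$ on this cone. If the particle advances by about one ripple per step, the numerical dissipation acts on the excess over one ripple rather than on the true velocity. It thus locks the angular velocity near $2\pi/N$ per step, and the particle is ejected like a bead on a rotating rod.

The divergence of the *explicit* scheme for superlinear forces is well known [11, 13]. Spurious solutions which recede to infinity as $h\to0$ were studied by Humphries [9]. Orbits along regular polygons were used by Goujaud, Taylor and Dieuleveut [6] to limit the speed of the heavy-ball method on strongly convex functions, and Bou-Rabee [2] combined them with small noise estimates for explicit Langevin splittings. Our comparison of entrance and exit probabilities is in the spirit of Freidlin and Wentzell [5]. Finally, Chen, Chen, Hong and Tretyakov [3] prove convergence of the invariant measure for explicit schemes applied to a potential modified outside a large ball. Their assumptions hold under Hypothesis 1.2, so those schemes converge for the potentials of Theorem 4.1, for which the implicit scheme does not.

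**The implicit equation and the assumptions.** The index $n$ always refers to the scheme. Set $\beta:=(1+\gamma h)^{-1}$, $\tau:=\beta h^2$ and $X_{-1}:=X_0-hY_0$. We identify the state $Z_n:=(X_n,Y_n)$ with the pair $(X_{n-1},X_n)$. Then (1.2) reads

$$\boxed{X_{n+1}+\tau\nabla V(X_{n+1})=U_n:=X_n+\beta(X_n-X_{n-1})+\beta h\,\Delta_{n+1}W.}\tag{1.4}$$

A *root* for $u$ is a solution $x$ of $x+\tau\nabla V(x)=u$. A *solution of the scheme* is any sequence satisfying (1.4) which is adapted to a filtration $(\mathcal F_{nh})$ for which $W$ is a Brownian motion. A *root rule* is a Borel map giving $X_{n+1}$ in terms of $(X_{n-1},X_n,U_n)$; it makes $(Z_n)$ a Markov chain. A *proximal rule* selects a global minimizer of $\frac12|x-U_n|^2+\tau V(x)$. Such minimizers exist under either of the following hypotheses.

**Hypothesis 1.1.** For some $\nu>0$ and $C$, the polynomial $V$ satisfies $V(x)\ge\nu|x|^2-C$ and $x\cdot\nabla V(x)\ge\nu V(x)-C$.

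**Hypothesis 1.2.** The polynomial $V$ has degree $p\ge4$, and its homogeneous part $P$ of degree $p$, the leading form, is strictly positive outside 0.

The second hypothesis implies the first. Let $L$ be the generator of (1.1). The function $\Gamma:=H+\frac\gamma2x\cdot y+\frac{\gamma^2}4|x|^2$ satisfies $L\Gamma=\frac d2-\frac\gamma2(|y|^2+x\cdot\nabla V)$. Thus Hypothesis 1.1 provides the Lyapunov structure required in [15].

Let $\mathcal P$ be the space of smooth functions which have polynomial growth together with all their derivatives. We shall use [15, Theorem 3.1] in the following form: for $f\in\mathcal P$, the function $\mathsf E_{x,y}f(X_t,Y_t)-\int f\,d\mu$ and each of its spatial derivatives are bounded by $C(1+|x|^s+|y|^s)\exp(-\lambda t)$, for some $C,s,\lambda>0$ depending on $f$ and on the derivative.

## 2. Ergodicity and transience for a fixed step-size

Every root $x$ for $u$ satisfies

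$$|x|^2+\tau\,x\cdot\nabla V(x)=x\cdot u,\qquad\text{whence}\qquad|x|\le|u|+Ch\tag{2.1}$$

under Hypothesis 1.1.

**Lemma 2.1.** *Suppose that Hypothesis 1.2 holds. For all $h$ small enough and every root rule, the scheme has a unique invariant probability measure $\mu^h$. This measure has moments of all orders, and the law of $Z_n$ converges to it geometrically fast in total variation, from every starting point.*

*Proof.* Since $x\cdot\nabla V\ge c|x|^p-C$, (2.1) gives $|x|\le C_h(1+|u|)^{1/(p-1)}$. Hence, for every $m\ge1$, the function $\mathcal W(Z_n):=1+|X_{n-1}|^m+2|X_n|^m$ satisfies $\mathsf E_z\mathcal W(Z_1)\le\frac34\mathcal W(z)+C_{h,m}$.

For small $h$, all the roots for $|u|\le1$ lie in the ball of radius 2, on which $x+\tau\nabla V(x)$ is strictly monotone. The root $S(u)$ is then unique. If $Z_0$ stays in a bounded set, the density of $(U_0,U_1)$ is bounded from below on the product of two unit balls. So the law of $(X_1,X_2)$ dominates a fixed positive multiple of the image by $(S,S)$ of Lebesgue measure on this product.

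We have a geometric drift condition and a minorization on the sublevel sets of $\mathcal W$. Harris' theorem [8], applied to the two-step kernel, gives the result. □

**Lemma 2.2.** *Suppose that Hypothesis 1.1 holds. Fix $h$ and a solution of the scheme. Suppose that there exist a Borel set $\mathcal T$ of pairs, a Borel function $G$ on $\mathcal T$, numbers $G_*,\omega,\sigma>0$ and open balls $B_1,B_2$ such that:*

(a) *$G_*\le G(x_-,x)\le4|x|$ on $\mathcal T$;*

(b) *if $Z_n\in\mathcal T$ and $|h\Delta_{n+1}W|\le\sigma G(Z_n)$, then $Z_{n+1}\in\mathcal T$ and $G(Z_{n+1})\ge(1+\omega)G(Z_n)$;*

(c) *if $U_n\in B_1$ and $U_{n+1}\in B_2$, then $Z_{n+2}\in\mathcal T$.*

*Then $|X_n|+|Y_n|\to\infty$ almost surely, and the event $A:=\{\liminf(1+\omega)^{-n}|X_n|>0\}$ has positive probability.*

*Proof.* The product $\pi:=\prod_{j\ge0}\mathsf P\{|h\Delta_1W|\le\sigma G_*(1+\omega)^j\}$ is positive. By (a) and (b), $\mathsf P(A\mid\mathcal F_{nh})\ge\pi$ on $\{Z_n\in\mathcal T\}$.

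Fix $\rho>0$. By (c), (2.1) and the positivity of Gaussian densities, $\mathsf P(A\mid\mathcal F_{nh})$ is bounded from below by a positive constant on $\{|X_{n-1}|+|X_n|\le\rho\}$. By Lévy's zero-one law, $A$ holds almost surely on the event that $|X_{n-1}|+|X_n|\le\rho$ infinitely often. These two events are incompatible, so the latter is negligible. As $\rho$ is arbitrary, both assertions follow. □

## 3. Polynomial potentials for which the implicit Euler scheme is transient

Let $k$ be a large odd integer, and set

$$N:=k^4,\qquad M:=k^5,\qquad\eta:=k^{-5}.$$

Since $M-1$ and $M-N$ are even,

$$\boxed{q(x):=|x|^{M-1}x_3-\eta\,|x|^{M-N}\operatorname{Im}(x_1+ix_2)^N}\tag{3.1}$$

is a homogeneous polynomial of degree $M$ on $\mathbf R^3$. For $0\le\varepsilon\le1/N$ we define

$$\boxed{V_\varepsilon(x):=\tfrac12|x|^2+P_\varepsilon(x),\qquad P_\varepsilon(x):=\tfrac12q(x)^2+\frac{\varepsilon}{2M}|x|^{2M}.}\tag{3.2}$$

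One has $x\cdot\nabla V_\varepsilon\ge2V_\varepsilon\ge|x|^2$. So Hypothesis 1.1 holds, and 0 is the only critical point.

**Theorem 3.1.** *Let $k$ be large enough, $d\ge3$, and $V(x):=V_0(x_1,x_2,x_3)+\frac12\sum_{j>3}x_j^2$. For every $\gamma>0$ there exists $h_0>0$ such that, for all $h\le h_0$, every solution of the scheme satisfies*

$$|X_n|+|Y_n|\longrightarrow\infty\qquad\mathsf P\text{-a.s.}$$

*With positive probability $|X_n|$ grows at least like $(1+4/N)^n$. In particular, no root rule admits an invariant probability measure.*

The proof has three steps. We carry them out for $V_\varepsilon$, since the case $\varepsilon>0$ is needed in Section 4.

1. For large and nearly horizontal data $u$, we locate all the roots: they are close to the cone $\{q=0\}$ and to $u/|u|$ in direction.
2. We construct a set of pairs, turning by about $2\pi/N$, which the scheme preserves and on which it moves outwards.
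3. We show that the noise can bring the scheme into this set in two steps.

In Subsections 3.1 and 3.2 the constants, including those in the symbols $\mathcal O$, are absolute, and $k$ is larger than an absolute constant. We suppose $\gamma h\le k^{-9}$ and $h^2\le k^{-9}$. Two radii $R$ and $\bar R$ are defined by

$$\tau\,(R/6)^{2M-2}=N,\qquad\varepsilon\tau\bar R^{\,2M-2}=1,\tag{3.3}$$

with $\bar R=\infty$ if $\varepsilon=0$. The ratio $\bar R/R$ does not depend on $h$, and we take $\varepsilon$ so small that $\bar R\ge42R$. We set $\Lambda(r):=1+(r/\bar R)^{2M-2}$.

### 3.1. Location of the roots

Write $x=r\mathbf e$ with $r=|x|$ and $\mathbf e=(\zeta,e_3)\in\mathbf C\times\mathbf R$. Let $\phi$ be the argument of $\zeta$, and $\mathbf t:=(i\exp(i\phi),0)$. The restriction of $q$ to the unit sphere is $Q(\mathbf e)=e_3-\eta\operatorname{Im}\zeta^N$. Its spherical gradient $\mathbf n$ satisfies $|\mathbf n|\le2$ and, since $N\eta=1/k$,

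$$n_3=|\zeta|^2+k^{-1}e_3\operatorname{Im}\zeta^N\ge(1-k^{-1})|\zeta|^2,\qquad\mathbf n\cdot\mathbf t=-k^{-1}|\zeta|^{N-1}\cos N\phi.\tag{3.4}$$

**Lemma 3.1.** *Let $|u|\ge R$ and $|u_3|\le10\eta|u|$. Every root $x=r\mathbf e$ for $u$ and the potential $V_\varepsilon$ satisfies*

$$u=(u\cdot\mathbf e)(\mathbf e+s\mathbf n)\quad\text{with }u\cdot\mathbf e>0\text{ and }s=\mathcal O(\eta),\tag{3.5}$$

$$|Q(\mathbf e)|\le C_0k^{-9},\qquad r\Lambda(r)=\big(1+\mathcal O(k^{-9})\big)|u|,\tag{3.6}$$

*where $C_0$ is an absolute constant. In particular $\mathbf e=u/|u|+\mathcal O(\eta)$.*

*Proof.* Set $w:=\tau r^{2M-2}$, so that $\Lambda=\Lambda(r)=1+\varepsilon w$. The equation for the root is

$$u=rD\,(\mathbf e+s\mathbf n),\qquad D:=\Lambda+\tau+MwQ^2,\qquad s:=wQ/D.$$

Observe that $s$ has the sign of $Q$ and that

$$0\le MsQ=1-(\Lambda+\tau)/D<1.\tag{3.7}$$

The assumption on $u_3$ gives $|e_3+sn_3|\le10\eta(1+2|s|)$. If $|e_3|>\eta$, then $Q$ has the sign of $e_3$, and the two terms on the left do not cancel. If $|e_3|\le\eta$, we use the triangle inequality. In both cases

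$$|e_3|+|s|\,n_3\le12\eta+20\eta|s|.$$

If $|e_3|\ge1/2$, then $|Q|\ge1/4$, so $|s|\le4/M$ by (3.7), which contradicts the last inequality. Therefore $|e_3|<1/2$ and $n_3\ge1/2$, and $e_3$, $s$, $Q$ are all $\mathcal O(\eta)$. This proves (3.5).

Now $MsQ=\mathcal O(k^{-5})$, so that $D\le2\Lambda$ and $|u|\le3r\Lambda$. We claim that $w\ge N$. This is clear if $\varepsilon w\ge1$. Otherwise $\Lambda\le2$, so $r\ge R/6$, and we use (3.3). It follows that

$$|Q|=|s|D/w\le C\eta\,(w^{-1}+\varepsilon)\le C_0k^{-9}.$$

Returning to (3.7) we get $D=(1+\mathcal O(k^{-9}))\Lambda$. Since $|u|=rD(1+\mathcal O(\eta^2))$, we obtain (3.6). □

### 3.2. A rotating set preserved by the scheme

Let $\mathcal C$ be the set of $x\ne0$ such that $|Q(\mathbf e)|\le C_0k^{-9}$, and write $t:=N\phi$ modulo $2\pi$. On $\mathcal C$ one has $|e_3|\le2\eta$, hence $|\zeta|=1+\mathcal O(k^{-10})$ and $|\zeta|^N=1+\mathcal O(k^{-6})$. Consequently

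$$\mathbf e=(\exp(i\phi),\ \eta\sin t)+\mathcal O(k^{-9}),\quad n_3=1+\mathcal O(k^{-6}),\quad\mathbf n\cdot\mathbf t=-k^{-1}\cos t+\mathcal O(k^{-7}).\tag{3.8}$$

For a pair $(x_-,x_0)$ of points of $\mathcal C$, let $\theta_0\in(-\pi,\pi]$ be the angle $\phi_0-\phi_-$. We set

$$a_0:=N\theta_0-2\pi,\qquad J_0:=a_0+\frac{\tan(a_0/2)\cos2t_0}{2k^2},\qquad v_0:=r_0-r_-,\qquad G_0:=r_0+\frac N4v_0.$$

Thus $a_0$ is the excess of the advance over one ripple. We define $\mathcal T$ as the set of pairs of points of $\mathcal C$ such that

$$\boxed{|a_0|\le2,\quad|J_0|\le1,\quad v_0\le10r_0/N,\quad r_0\le\bar R,\quad G_0\ge8R.}\tag{3.9}$$

On $\mathcal T$ one has $|a_0|\le1.1$, $v_0\ge-4r_0/N$, $G_0\le4r_0$ and $r_0\ge2R$. The subscript 1 denotes the same quantities for the following pair.

**Lemma 3.2.** *Let $(x_-,x_0)\in\mathcal T$ and $|u-2x_0+x_-|\le10k^{-9}r_0$. For every root $x_1$ for $u$ and $V_\varepsilon$, the pair $(x_0,x_1)$ belongs to $\mathcal T$ and*

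$$G_1\ge\min\{(1+4/N)\,G_0,\ \bar R/2\}.\tag{3.10}$$

*Proof.* Set $\bar u:=u/r_0$ and $\lambda:=r_-/r_0=1+\mathcal O(k^{-4})$. By (3.8),

$$\bar u=\Big(\exp(i\phi_0)\big(2-\lambda\exp(-i\theta_0)\big),\ \eta\,(2\sin t_0-\sin t_-)\Big)+\mathcal O(k^{-9}).\tag{3.11}$$

Since $\theta_0=\mathcal O(k^{-4})$ and $|2-\lambda\exp(-i\theta_0)|^2=(2-\lambda)^2+4\lambda(1-\cos\theta_0)$, we get

$$|\bar u|=2-\lambda+\theta_0^2+\mathcal O(k^{-9}).\tag{3.12}$$

So Lemma 3.1 applies, and $x_1\in\mathcal C$. The horizontal part of $\bar u$ has argument $\phi_0+\theta_0+\mathcal O(k^{-8})$, whence $\theta_1=\theta_0+\mathcal O(\eta)$.

*The angular motion.* We use (3.5) at $x_1$, where $\bar u\cdot\mathbf e=1+\mathcal O(k^{-4})$. In view of (3.8) and (3.11), its third component gives

$$s=\eta\,(2\sin t_0-\sin t_--\sin t_1)+\mathcal O(k^{-9}).$$

Its component along $\mathbf t$ gives $\bar u\cdot\mathbf t=-k^{-1}s\cos t_1+\mathcal O(k^{-10})$. On the other hand, by (3.11),

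$$\bar u\cdot\mathbf t=-2\sin\theta_1+\lambda\sin(\theta_0+\theta_1)+\mathcal O(k^{-9})=\theta_0-\theta_1+\mathcal O(k^{-8}).$$

Multiplying by $N$ we obtain

$$a_1-a_0=k^{-2}\cos t_1\,(2\sin t_0-\sin t_--\sin t_1)+\mathcal O(k^{-4}).$$

In particular $a_1-a_0=\mathcal O(k^{-2})$. Modulo $2\pi$ we have $t_-=t_0-a_0$ and $t_1=t_0+a_1=t_0+a_0+\mathcal O(k^{-2})$. Therefore

$$a_1-a_0=k^{-2}(1-\cos a_0)\big[\sin(2t_0+a_0)-\sin a_0\big]+\mathcal O(k^{-4}).$$

The correction in $J$ removes the oscillating term, because

$$\tfrac12\tan(a_0/2)\big[\cos(2t_0+2a_0)-\cos2t_0\big]=-(1-\cos a_0)\sin(2t_0+a_0).$$

We arrive at

$$\boxed{J_1-J_0=-k^{-2}(1-\cos a_0)\sin a_0+\mathcal O(k^{-4}).}\tag{3.13}$$

If $|J_0|\le1/2$, clearly $|J_1|\le1$. If $1/2\le|J_0|\le1$, then $a_0$ has the sign of $J_0$ and $0.4\le|a_0|\le1.1$, so (3.13) gives $|J_1|\le|J_0|$. In both cases $|a_1|\le2$.

*The radial motion.* By (3.6) and (3.12),

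$$r_1\Lambda(r_1)=r_0+v_0+fr_0,\qquad N^2f=(2\pi+a_0)^2+\mathcal O(k^{-1})\in[25,64].\tag{3.14}$$

The right hand side of the first equality is smaller than $2r_0$. Hence $r_1<2r_0$ and $r_1\le\bar R$. Moreover $v_1\le(10/N+64/N^2)r_0$. This implies $v_1(1-10/N)\le10r_0/N$, that is, $v_1\le10r_1/N$.

It remains to prove (3.10), which also gives $G_1\ge8R$. Set $\omega:=4/N$. Suppose first that $(r_1/\bar R)^{2M-2}\le N^{-2}$. Then (3.14) yields $v_1\ge v_0+23r_0/N^2\ge v_0+\omega^2r_0$, and

$$G_1=r_0+(1+\omega^{-1})v_1\ge G_0+v_0+\omega r_0=(1+\omega)G_0.$$

In the opposite case, $r_1\ge(1-\sigma)\bar R$ with $\sigma:=\log N/(M-1)$. As $r_0\le\bar R$, we have $v_1\ge-\sigma\bar R$. Since $N\sigma=\mathcal O(k^{-1}\log k)$, we conclude that $G_1\ge(1-\sigma-N\sigma/4)\bar R\ge\bar R/2$. □

**Lemma 3.3.** *Set $b_j:=20R\,(\exp(2\pi ij/N),0)$ for $j=1,2$. If $|u_j-b_j|\le2k^{-9}R$ and $x_j$ is any root for $u_j$ and $V_\varepsilon$, then $(x_1,x_2)\in\mathcal T$.*

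*Proof.* Lemma 3.1 shows that $x_j\in\mathcal C$ and $r_j\le21R\le\bar R/2$. Thus $\Lambda(r_j)=1+\mathcal O(k^{-9})$ and $r_j=20R(1+\mathcal O(k^{-9}))$. The angle between the two points is $2\pi/N+\mathcal O(\eta)$, so that $a=\mathcal O(k^{-1})$. All the conditions (3.9) follow. □

### 3.3. Proof of Theorem 3.1

The first three coordinates of a solution form a solution for $V_0$, so we may take $d=3$. If $Z_n\in\mathcal T$ and $|h\Delta_{n+1}W|\le k^{-9}G(Z_n)$, then

$$|U_n-2X_n+X_{n-1}|\le\gamma h\,|X_n-X_{n-1}|+k^{-9}G(Z_n)\le7k^{-9}|X_n|.\tag{3.15}$$

Here $\bar R=\infty$. By Lemmas 3.2 and 3.3, the assumptions of Lemma 2.2 hold with $G_*=8R$, $\omega=4/N$, $\sigma=k^{-9}$, and $B_j$ the ball of center $b_j$ and radius $k^{-9}R$. □

### 3.4. The proximal rule: a planar example and a cubic force

For proximal rules the valley can be replaced by seven lines, and the degree becomes small.

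**Proposition 3.1.** *Let $V=\frac12|x|^2+P$, where either*

(i) *$d=2$ and $P(x)=\big(\operatorname{Im}(x_1+ix_2)^7\big)^2$, or*

(ii) *$d=7$ and $P(x)=\sum_{i<j}\xi_i^2\xi_j^2$, where the $\xi_i$ are the coordinates of $x$ in a basis $(e_i)$ with Gram matrix $(1-\epsilon)\cos\frac{(i-j)\pi}7+\epsilon\delta_{ij}$, and $\epsilon>0$ is small enough.*

*Then Hypothesis 1.1 holds. For every $\gamma>0$, all $h$ small enough and every proximal rule, $|X_n|+|Y_n|\to\infty$ almost surely.*

*Proof.* Hypothesis 1.1 holds because $P$ is a nonnegative form of degree $p\ge4$. Its zero set $\mathcal Z$ is the union of the lines $\mathbf Re_j$, where the unit vectors $e_j$, $j\in\mathbf Z$, satisfy $e_{j+7}=-e_j$. In case (i), $c_l:=e_j\cdot e_{j+l}$ equals $\cos(l\pi/7)$; in case (ii) it is as close to this value as we wish.

Let $s\in I:=[0.74,0.76]$. The scalar product of $2e_j-se_{j-1}$ with $e_{j+l}$ is $2c_l-sc_{l+1}$. In case (i), it lies in $[1.328,1.341]$ for $l=1$, it is smaller by at least $0.007$ for $l=0$, and its modulus is below $1.1$ for the other $|l|\le3$. Hence, in both cases, there is $\delta>0$ with the following property. Every vector within $4\delta$ of $2e_j-se_{j-1}$ has a unique nearest point in $\mathcal Z$, and this point is $\rho e_{j+1}$ with $1/\rho\in[0.744,0.755]$.

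A proximal root for $\ell\bar u$, divided by $\ell$, minimizes

$$\tfrac12|x-\bar u|^2+\tfrac\tau2|x|^2+\tau\ell^{p-2}P(x).$$

Let $\tau\to0$ with $\ell\ge1/\tau$. Comparison with the points of $\mathcal Z$ shows that the minimizers converge to the nearest point of $\mathcal Z$ to $\bar u$. The convergence is uniform on compact sets where this point is unique.

Let $\mathcal T$ be the set of pairs $(x_-,x_0)$ such that $|x_0|\ge1/\tau$, $|x_-|/|x_0|\in I$, and the two directions are within $\delta$ of $e_{j-1}$ and $e_j$ for some $j$. For small $h$, Lemma 2.2 applies with $G=|x_0|$, $\omega=0.3$ and $\sigma=\delta/2$. For $B_1$ and $B_2$ one takes small balls around $1.5\,e_0/\tau$ and $2e_1/\tau$. □

## 4. Escape to infinity of the invariant measures

Lemma 2.1 excludes transience when the leading form is positive. We now show that the invariant measure which it provides may be asymptotically singular with respect to $\mu$, and that this is stable under perturbation of the coefficients.

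**Theorem 4.1.** *There exist an even integer $p$ and a nonempty open set $\mathcal U$ of positive forms of degree $p$ on $\mathbf R^3$ with the following property. For every polynomial $V$ with leading form in $\mathcal U$ and every $\gamma>0$, there exists $c>0$ such that, for all $h$ small enough and every root rule,*

$$\mu^h\big\{|x|+h|y|\le c\,h^{-2/(p-2)}\big\}\le\exp\big(-c\,h^{-3-4/(p-2)}\big),\tag{4.1}$$

$$\int|x|\,d\mu^h\ge c\,h^{-2/(p-2)}.\tag{4.2}$$

*In particular the total variation distance between $\mu^h$ and $\mu$ tends to its maximal value, and (1.3) fails already for $K=0$.*

*Proof.* Fix $k$ as in Section 3 and set $p:=2M$. Choose $\varepsilon>0$ such that $\bar R=500k^9R$. Notice that $R$ is of order $h^{-2/(p-2)}$, and set $\Xi:=R^2/h^3$.

Let $\mathcal U$ be the set of positive forms $P$ such that $|\nabla(P-P_\varepsilon)|<\delta$ on the unit sphere. If $|u|\le2\bar R$ and $h$ is small, every root $x$ for $u$ and $V$ satisfies $|x|\le3\bar R$ by (2.1). Since $\tau\bar R^{p-2}=1/\varepsilon$,

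$$\tau|\nabla(V-V_\varepsilon)(x)|\le3^{p-1}\delta\bar R/\varepsilon+C_V.$$

We fix $\delta$, depending on $k$ only, such that the right hand side is at most $k^{-9}R$ for small $h$. Then $x$ is a root for $V_\varepsilon$ and some $u'$ with $|u'-u|\le k^{-9}R$. Lemmas 3.2 and 3.3 leave room for this error. Thus the scheme for $V$ has the two following properties.

- If $Z_n\in\mathcal T$ and $|h\Delta_{n+1}W|\le k^{-9}G(Z_n)$, then $Z_{n+1}\in\mathcal T$ and (3.10) holds. Indeed (3.15) is valid, and $|U_n|\le2\bar R$.
- If $U_0\in B_1$ and $U_1\in B_2$, with $B_j$ as in Subsection 3.3, then $Z_2\in\mathcal T$.

Set $\mathcal T^*:=\mathcal T\cap\{G\ge\bar R/2\}$. A standard Gaussian vector of $\mathbf R^3$ has norm larger than $a$ with probability at most $3\exp(-a^2/4)$. The first property therefore gives, for $z\in\mathcal T^*$,

$$\mathsf P_z\{Z_1\notin\mathcal T^*\}\le3\exp\big(-k^{-18}\bar R^2/(16h^3)\big)=3\exp(-15625\,\Xi).\tag{4.3}$$

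Let $\mathcal A$ be the set of pairs of points of norm at most $R$; it does not meet $\mathcal T$. Start from $z\in\mathcal A$. Conditionally on the past, $U_0$ and $U_1$ are Gaussian with covariance $\beta^2h^3\,\mathrm{Id}$. The ball $B_1$ is within $24R$ of the mean of $U_0$. When $U_0\in B_1$, the ball $B_2$ is within $66R$ of the mean of $U_1$. The radius of these balls is much larger than $h^{3/2}$. Hence, for small $h$,

$$\mathsf P_z\{Z_2\in\mathcal T\}\ge\exp(-10^4\,\Xi).$$

Choose $n_0$, independent of $h$, such that $8(1+4/N)^{n_0}\ge250k^9$. With probability at least $1/2$, the next $n_0$ increments satisfy $|h\Delta W|\le8k^{-9}R$, and they lead from $\mathcal T$ to $\mathcal T^*$. With $n:=n_0+2$ we get

$$\mathsf P_z\{Z_n\in\mathcal T^*\}\ge\tfrac12\exp(-10^4\,\Xi)\qquad\text{for all }z\in\mathcal A.\tag{4.4}$$

Now let $Z_0$ have law $\mu^h$. By stationarity, (4.3) and (4.4),

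$$\tfrac12\mu^h(\mathcal A)\exp(-10^4\,\Xi)\le\mathsf P\{Z_0\notin\mathcal T^*,Z_n\in\mathcal T^*\}=\mathsf P\{Z_0\in\mathcal T^*,Z_n\notin\mathcal T^*\}\le3n\exp(-15625\,\Xi).$$

Thus $\mu^h(\mathcal A)\le\exp(-\Xi)$ for small $h$. As $\mathcal A$ contains $\{|x|+h|y|\le R\}$, this proves (4.1). Finally, $2\int|x|\,d\mu^h=\mathsf E(|X_0|+|X_1|)\ge R\,(1-\mu^h(\mathcal A))$, which gives (4.2). □

## 5. Expansion of the discretization error without convexity

The orbits used in Section 4 live at distance $h^{-2/(p-2)}$ from the origin. At this scale the noise, the friction and the lower order terms of $V$ disappear. We show that no other scale can cause a failure.

**Hypothesis 5.1.** The only bounded sequence $(\xi_n)_{n\in\mathbf Z}$ in $\mathbf R^d$ such that

$$\xi_{n+1}-2\xi_n+\xi_{n-1}+\nabla P(\xi_{n+1})=0\tag{5.1}$$

is the zero sequence.

**Theorem 5.1.** *Suppose that Hypotheses 1.2 and 5.1 hold, and let $\gamma>0$.*

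(i) *For every $m$ there exists $C$ such that $\int(|x|+|y|)^m\,d\mu^h\le C$ for all $h$ small enough and every root rule.*

(ii) *For every $f\in\mathcal P$ and every $K$, the expansion (1.3) holds. Its coefficients and the bound on its remainder do not depend on the root rule.*

We first give a convenient sufficient condition.

**Proposition 5.1.** *A positive form $P$ satisfies Hypothesis 5.1 if there exists a convex $\mathcal C^1$ function $\Phi$ such that $P+\Phi$ is convex and $|\nabla\Phi|\le\vartheta|\nabla P|$ for some $\vartheta<1/2$.*

*Proof.* Consider a bounded solution of (5.1). Set $v_n:=\xi_n-\xi_{n-1}$, $g_n:=\nabla P(\xi_n)$ and $\varphi_n:=\nabla\Phi(\xi_n)$, so that $v_{n+1}=v_n-g_{n+1}$. The two convexity assumptions give

$$P(\xi_{n+1})-P(\xi_n)\le g_{n+1}\cdot v_{n+1}+(\varphi_{n+1}-\varphi_n)\cdot v_{n+1}.$$

The last term equals $\varphi_{n+1}\cdot v_{n+1}-\varphi_n\cdot v_n+\varphi_n\cdot g_{n+1}$. Moreover $|v_{n+1}|^2-|v_n|^2=-2g_{n+1}\cdot v_{n+1}-|g_{n+1}|^2$. Therefore

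$$E_n:=\tfrac12|v_n|^2+P(\xi_n)-\varphi_n\cdot v_n+\tfrac\vartheta2|g_n|^2$$

satisfies $E_{n+1}-E_n\le-(\frac12-\vartheta)|g_{n+1}|^2$. As $(E_n)$ is bounded, $\sum|g_n|^2$ is finite. Hence $\xi_n$ and $E_n$ tend to 0 as $n\to\pm\infty$. Summing again, we find that all the $g_n$ vanish, and so do the $\xi_n$. □

**Example 5.1.** The choice $\Phi=\epsilon|x|^p$ shows that Hypothesis 5.1 holds in a neighborhood of every convex positive form.

**Example 5.2.** The form $P=x_1^4+x_2^4+\lambda x_1^2x_2^2$ is convex for $0\le\lambda\le6$. For $6<\lambda<9$ one can take $\Phi=(\lambda/6-1)(x_1^4+x_2^4)$. In the latter range $\nabla^2P(t,t)$ has the eigenvalue $(12-2\lambda)t^2$, so no polynomial with this leading form is semiconvex.

In the rest of the section $h\le1$, and constants depend neither on $h$ nor on the roots. Write $z=(x,y)$ and $b(z):=(y,-\nabla V(x)-\gamma y)$. We call $z'$ a *successor* of $z$ if $z'=z+hb(z')$. Thus $Z_{n+1}$ is a successor of $(X_n,Y_n+\Delta_{n+1}W)$. Set

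$$\mathcal E:=H+c_0,\qquad\kappa:=\tfrac12-\tfrac1p,$$

where $c_0$ is so large that $\mathcal E\ge1$ and $\gamma|x\cdot y|\le\mathcal E/2$. The function $\mathcal E$ is comparable to $1+|x|^p+|y|^2$. We treat separately the energies below and above a small multiple of $h^{-1/\kappa}$.

### 5.1. Estimates below the critical energy

**Lemma 5.1.** *Every successor $z'$ of $z$ satisfies $\mathcal E(z')\le C\mathcal E(z)$.*

*Proof.* Set $E:=\mathcal E(z)$. The point $x'$ is a root for $u=x+\beta hy$. If $h|y|\le E^{1/p}$, then $|x'|\le CE^{1/p}$ by (2.1). Otherwise $|u|\le Ch|y|$, and (2.1) gives $x'\cdot\nabla V(x')\le|u|^2/(4\tau)\le CE$, so that again $|x'|\le CE^{1/p}$.

The identities $y'=\beta(y-h\nabla V(x'))$ and $y'=(x'-x)/h$ then bound $|y'|$ by $CE^{1/2}(1+hE^\kappa)$ and by $CE^{1/2}/(hE^\kappa)$ respectively. The smaller of these is at most $CE^{1/2}$. □

We introduce the modified Lyapunov function

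$$\boxed{\Gamma_h:=\mathcal E+\frac\gamma2\,x\cdot y+\frac h2\,y\cdot\nabla V(x)-\alpha h\,\mathcal E^{2\kappa}\,x\cdot y.}\tag{5.2}$$

The third term is a correction of the kind used in backward error analysis [7]. It cancels the Hessian of $V$ in the energy balance, and this is what replaces convexity.

**Lemma 5.2.** *There exist $\alpha,\delta,c,C>0$ such that $\mathcal E/2\le\Gamma_h\le2\mathcal E$ on $\mathcal D:=\{h\mathcal E^\kappa\le\delta\}$, and*

$$(1+ch)\,\Gamma_h(z')\le\Gamma_h(z)+Ch\tag{5.3}$$

*whenever $z'\in\mathcal D$ is a successor of $z$.*

*Proof.* Say that a smooth function has order $a$ if its derivatives of order $i$ in $x$ and $j$ in $y$ are $\mathcal O(\mathcal E^{a-i/p-j/2})$. The functions $\mathcal E$ and $x\cdot y$ have orders 1 and $1-\kappa$. The functions $y\cdot\nabla V$ and $\mathcal E^{2\kappa}x\cdot y$ have order $1+\kappa$. The first assertion follows for small $\delta$.

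The two components of $hb(z')$ are $\mathcal O(h\mathcal E^{\kappa+1/p})$ and $\mathcal O(h\mathcal E^{\kappa+1/2})$. For small $\delta$, the values of $\mathcal E$ on the segment from $z'$ to $z=z'-hb(z')$ are thus comparable. For a function of order $a$, the Taylor remainder of degree $j$ on this segment is $\mathcal O(h^j\mathcal E^{a+j\kappa})$.

Below, all the quantities are evaluated at $z'$. We write $g:=\nabla V$ and $A:=\nabla^2V$, and we denote by $\mathcal R$ any term which is $\mathcal O(h^2\mathcal E^{1+\kappa}+h^3\mathcal E^{1+3\kappa})$. The four terms of (5.2) contribute to $\Gamma_h(z)-\Gamma_h(z')$, respectively,

$$\gamma h|y|^2+\tfrac12h^2\big(y\cdot Ay+|g|^2\big)+\mathcal R,\qquad\tfrac12\gamma h\big(x\cdot g-|y|^2+\gamma\,x\cdot y\big)+\mathcal R,$$

$$\tfrac12h^2\big(|g|^2-y\cdot Ay\big)+\mathcal R,\qquad\alpha h^2\mathcal E^{2\kappa}\big(|y|^2-x\cdot g\big)+\mathcal R.$$

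Their sum is

$$\tfrac12\gamma h\big(|y|^2+x\cdot g+\gamma\,x\cdot y\big)+h^2\Big(|g|^2+\alpha\mathcal E^{2\kappa}\big(|y|^2-x\cdot g\big)\Big)+\mathcal R.\tag{5.4}$$

The first bracket is at least $c\mathcal E-C$. For the second one, we have $|y|^2-x\cdot g\ge\mathcal E-C(1+|x|^p)$ and $p(1+2\kappa)=2p-2$. Young's inequality yields

$$\mathcal E^{2\kappa}\big(|y|^2-x\cdot g\big)\ge\tfrac12\mathcal E^{1+2\kappa}-C(1+|x|^{2p-2}).$$

Since $|g|^2\ge c|x|^{2p-2}-C$, we can fix $\alpha>0$ such that the second bracket is at least $\frac\alpha2\mathcal E^{1+2\kappa}-C$. Finally, $|\mathcal R|\le C\delta(h\mathcal E+h^2\mathcal E^{1+2\kappa})$ on $\mathcal D$, and this is absorbed when $\delta$ is small. So (5.4) is at least $ch\mathcal E-Ch$, which proves (5.3). □

**Lemma 5.3.** *There exists $\delta_1>0$ such that, for every integer $m\ge1$ and all $h$ small enough,*

$$\int_{\{\mathcal E<\delta_1h^{-1/\kappa}\}}\mathcal E^m\,d\mu^h\le C_m.$$

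*Proof.* Set $\ell:=2\delta_1h^{-1/\kappa}$ and $\mathcal D_0:=\mathcal D\cap\{\Gamma_h<\ell\}$. Let $\Psi$ be equal to $\Gamma_h^m$ on $\mathcal D_0$ and to $\ell^m$ elsewhere. Outside $\mathcal D_0$ one obviously has $\mathsf E_z\Psi(Z_1)\le\Psi(z)$.

Let $z\in\mathcal D_0$ and $\tilde z:=(x,y+\Delta_1W)$. Suppose $|\Delta_1W|\le1$. By Lemma 5.1, if $\delta_1$ is small, then $Z_1$ and the segment $[z,\tilde z]$ lie in $\mathcal D$. Inequality (5.3) and the convexity of the $m$-th power give

$$\Psi(Z_1)\le\Gamma_h(Z_1)^m\le(1+ch)^{-1}\Gamma_h(\tilde z)^m+Ch.$$

On $\mathcal D$, the second derivatives of $\Gamma_h^m$ in $y$ are $\mathcal O(\mathcal E^{m-1})$. The event $\{|\Delta_1W|\le1\}$ is symmetric, so Taylor's formula gives

$$\mathsf E\big[\Gamma_h(\tilde z)^m;\ |\Delta_1W|\le1\big]\le\Gamma_h(z)^m+Ch\,\mathcal E(z)^{m-1}.$$

The complementary event contributes at most $C\ell^m\exp(-1/(4h))\le Ch$ to $\mathsf E_z\Psi(Z_1)$. By Young's inequality we obtain, for all $z$,

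$$\mathsf E_z\Psi(Z_1)-\Psi(z)\le-c'h\,\Gamma_h(z)^m\,\mathbf I_{\mathcal D_0}(z)+Ch.$$

We integrate with respect to $\mu^h$ and observe that $\mathcal D_0$ contains $\{\mathcal E<\ell/2\}$. □

### 5.2. Estimates above the critical energy

**Lemma 5.4.** *Suppose that Hypothesis 5.1 holds. There exists an integer $n_1$ such that, for all $h$ small enough and whatever the roots,*

$$\mathcal E(Z_0)\ge\delta_1h^{-1/\kappa}\ \text{ and }\ \max_{j\le n_1}|\Delta_jW|\le1\quad\Longrightarrow\quad\mathcal E(Z_{n_1})\le\tfrac12\mathcal E(Z_0).$$

*Proof.* Otherwise, for every $n_1\ge2$, there are a step-size $h\le1/n_1$ and an orbit which violate the implication. Set $\rho:=h^{-2/(p-2)}$, so that $\rho^p=h^{-1/\kappa}$. The sequence $\xi_n:=X_n/\rho$ satisfies

$$\xi_{n+1}+\beta\rho^{1-p}\nabla V(\rho\xi_{n+1})=\xi_n+\beta(\xi_n-\xi_{n-1})+\beta h\rho^{-1}\Delta_{n+1}W.\tag{5.5}$$

The quantity $E_n:=\rho^{-p}\mathcal E(Z_n)$ is comparable to $\rho^{-p}+|\xi_n|^p+|\xi_n-\xi_{n-1}|^2$. By assumption $E_0\ge\delta_1$ and $E_{n_1}>E_0/2$.

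Taking the scalar product of (5.5) with $\xi_{n+1}$ gives

$$|\xi_{n+1}|^{p-1}\le C(1+|\xi_n|+|\xi_{n-1}|).\tag{5.6}$$

It follows first that $|\xi_n|\le C(1+E_0)^{1/2}$ for $-1\le n\le n_1$, and then that $|\xi_n|\le C(1+E_0)^{1/(2p-2)}$ for $1\le n\le n_1$. Hence

$$E_0/2<E_{n_1}\le C(1+E_0)^{p/(2p-2)}.$$

The exponent is smaller than 1. So $E_0$, and thus all the $\xi_n$, are bounded independently of $n_1$.

We let $n_1$ tend to infinity and extract a pointwise limit of the shifted sequences $(\xi_{n_1+n})_{n\le0}$. By (5.5), this limit is a bounded solution of (5.1) on the nonpositive integers. It is not zero, because $E_{n_1}\ge\delta_1/2$. We extend it to $\mathbf Z$ by choosing arbitrary roots. The extension satisfies (5.6), so it is bounded. This contradicts Hypothesis 5.1. □

### 5.3. Proof of Theorem 5.1

By Lemma 5.1, $\mathcal E(Z_{n_1})\le C\mathcal E(Z_0)\prod_{j\le n_1}(1+|\Delta_jW|^2)$. The probability that one of these increments has norm larger than 1 tends to 0 with $h$. With Lemma 5.4 and the Cauchy–Schwarz inequality we obtain, for $m\ge1$ and small $h$,

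$$\mathsf E_z\,\mathcal E(Z_{n_1})^m\le\tfrac34\mathcal E(z)^m+C\,\mathcal E(z)^m\,\mathbf I_{\{\mathcal E(z)<\delta_1h^{-1/\kappa}\}}.$$

We integrate with respect to $\mu^h$, whose moments are finite by Lemma 2.1. Lemma 5.3 then gives (i).

For (ii) we use the Poisson equation, as in Mattingly, Stuart and Tretyakov [14]. Let $z'$ be a successor of $\tilde z$. By Lemma 5.1, $z'$ is bounded by a polynomial in $\tilde z$. Repeated substitution in $z'=\tilde z+hb(z')$ therefore gives, for every $l$,

$$z'=\tilde z+hb(\tilde z)+\sum_{j=2}^lh^jb_j(\tilde z)+\mathcal O\big(h^{l+1}(1+|\tilde z|)^s\big),$$

where $s$ depends on $l$, and the polynomial maps $b_j$ do not depend on the root. Take $\tilde z=(x,y+\Delta_1W)$. By Taylor's formula, every $\psi\in\mathcal P$ satisfies

$$\mathsf E_z\psi(Z_1)=\psi(z)+hL\psi(z)+\sum_{j=2}^{K+1}h^jA_j\psi(z)+\mathcal O\big(h^{K+2}(1+|z|)^s\big)\tag{5.7}$$

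for some $s$. Here the $A_j$ are differential operators with polynomial coefficients, independent of the root rule.

By [15, Theorem 3.1], the function $\psi(x,y):=\int_0^\infty\big(\mathsf E_{x,y}f(X_t,Y_t)-\int f\,d\mu\big)\,dt$ belongs to $\mathcal P$, and it solves $L\psi=\int f\,d\mu-f$. Integrating (5.7) with respect to $\mu^h$ and using (i), we get

$$\int f\,d\mu-\int f\,d\mu^h=-\sum_{j=1}^Kh^j\int A_{j+1}\psi\,d\mu^h+\mathcal O(h^{K+1}).$$

This is (1.3) for $K=0$. Since $A_{j+1}\psi\in\mathcal P$, the general case follows by induction on $K$. □

## 6. Conclusion

A Lyapunov function for the diffusion is not enough for the implicit Euler scheme. The convexity assumption of [15] cannot simply be dropped, and no choice of the roots repairs the scheme for the potentials of Theorems 3.1 and 4.1. For positive leading forms, convexity can be replaced by the absence of bounded orbits of (5.1). By Theorem 5.1, such orbits must exist for every form of the open set $\mathcal U$.

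The degree $2k^5$ in Theorems 3.1 and 4.1 is large, and we have not tried to optimize it. Both theorems concern the limit $n\to\infty$ at fixed $h$, which is the limit taken in ergodic averaging. Our lower bound (4.4) on the probability of reaching the spurious orbits is exponentially small in a power of $1/h$. We therefore do not claim that they would be seen in a simulation of practical length started near the origin.

Two questions remain open. We do not know whether failure for *every* root rule can occur in the plane or with a quartic potential; Proposition 3.1 only treats proximal rules. Nor have we shown that Hypothesis 5.1 is necessary. When it fails, we expect the limit of $\mu^h$ to be decided by a competition between the costs of entering and leaving the attractors of (5.1), in the sense of [5]. For background on Markov chains and on the Langevin equation we refer to [1, 4].
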